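# Stable identifiability and rates of estimation for the observation function of a hidden random walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk on a compact Lipschitz domain $K\subset\mathbb R^m$ is observed through $Y_k=f_\star(X_k)+\epsilon_k$. The step profile is known up to a scale, the noise law is known, and $f_\star$ is an unknown embedding in $W^{s,p}$, with $s>1+m/p$ an integer. Dumont and Le Corff studied identifiability and consistency in this model and left open the rate at which $f_\star$ can be estimated. We prove a quantitative form of their identifiability theorem. On bounded classes of bi-Lipschitz embeddings, if two laws of $(Y_0,Y_1)$ are at Hellinger distance $h$, then the two functions are within $C(\log\log(1/h)/\log(1/h))^s$ in $L^p$, up to an isometry of $K$. The profile need only be positive, continuous and strictly monotone, and the topology of $K$ is arbitrary. This gives an estimator with risk $O((\log\log n/\log n)^s)$. For Gaussian steps and Gaussian noise, the inequality is sharp and the rate is minimax, even among estimators that use the whole trajectory.

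## 1 Introduction

In a hidden Markov model, a Markov chain $\{X_k\}$ is seen only through observations that are conditionally independent given the chain. Here the chain is a random walk on a compact set $K\subset\mathbb R^m$, with a transition density proportional to $q(|x-x'|/a_\star)$, and the observations are
$$Y_k=f_\star(X_k)+\epsilon_k\in\mathbb R^\ell .$$
The function $f_\star$ and the scale $a_\star$ are unknown. The model comes from radio localization, where $X_k$ is the position of a device and $f_\star$ is the map of signal strengths.

Dumont and Le Corff [4] consider Gaussian noise, a set $K$ homeomorphic to a convex set, and a diffeomorphism $f_\star$. Their main theorem states that the law of $(Y_0,Y_1)$ determines $a_\star$, and determines $f_\star$ up to an isometry of $K$. They deduce that a penalized pairwise likelihood estimator is consistent. The published version [5] covers more general hidden processes. Both versions give a rate for the density of the observations but none for $f_\star$, and the introduction of [5] lists the latter as an open problem. Later identifiability results allow an unknown noise law, in translation models [6] and in nonlinear independent component analysis [9]. They give no rate for an observation function.

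Rates are known for related problems. For compactly supported signals, density deconvolution leads to powers of $\log\log n/\log n$ [10, 7]. Rigollet and Weed [12] found the minimax rate $\log\log n/\log n$ for a monotone function of one variable observed without labels. Logarithmic rates for the support of a noisy signal, or for its law in Wasserstein distance, are given in [8, 1]. Without noise, Stéphanovitch [14] compares weak and strong distances between smooth measures on closed submanifolds. These results do not recover $f_\star$ when $m\ge2$. Indeed, the support and the law of $f_\star(X_0)$ are unchanged by every diffeomorphism of $K$ that preserves the law of $X_0$. The parametrization has to be read from the dependence between observations.

The main result of this paper, Theorem 3.1, is a stability inequality for that parametrization. On bounded classes of bi-Lipschitz embeddings in $W^{s,p}$, a Hellinger error $h$ on the law of $(Y_0,Y_1)$ causes an $L^p$ error of order at most $(\log\log(1/h)/\log(1/h))^s$, modulo isometries. The assumptions on $q$ are those of [4]. The noise may have any known law, and $K$ may have holes or several components. The inequality also holds for competitors that are not assumed injective, whenever exact identifiability holds for them. We prove this exact identifiability when $K$ is homeomorphic to a convex set and the step kernel is strictly positive definite.

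Theorem 3.5 deduces the rate $(\log\log n/\log n)^s$ for a minimum distance estimator. It gives the same rate for the estimator of [4], under the assumptions of [4] and the exact identifiability just mentioned. Theorem 3.6 gives lower bounds under Gaussian noise. They match the upper bound for the Gaussian profile used in [4], which settles the rate problem for $f_\star$ in that model. They match it up to a power of $\log\log n$ for the exponential profile used in [5].

Several tools are borrowed. Passing through about $\log n/\log\log n$ moments is the method of [12, 7]. Nonnegative band-limited kernels appear in [1], and oscillating alternatives in [8]. The diagonal and covering arguments in Section 4.1 are adapted from [4]. Compactness followed by linearization is a standard route to rigidity estimates, and one step of Lemma 4.3 is a commutator estimate in the manner of [3]. The main new points are a family of test functions that detects the parametrization without losing a derivative (Lemma 4.1), and alternatives that remain indistinguishable along the whole trajectory (Section 4.3).

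Section 2 describes the model and the estimators. Section 3 states the results and Section 4 contains the main proofs. Technical lemmas are proved in the appendices.

## 2 Model and definitions

Let $1\le m\le\ell$. We make three assumptions.

**H1** $K$ is the closure of a nonempty bounded open subset of $\mathbb R^m$ with Lipschitz boundary.

Let $q:[0,\infty)\to(0,\infty)$ be known, continuous and strictly monotone. For $a\in(0,\infty]$, put $\kappa_a(z)=q(|z|/a)$ and
$$\Pi_aG(x)=\int_K\kappa_a(x-x')G(x')\,dx',\qquad D_a=\Pi_a1,\qquad Z_a=\int_KD_a,\qquad Q_aG=\frac{\Pi_aG}{D_a}.$$
The Markov kernel $Q_a$ has transition density $q_a(x,x')=\kappa_a(x-x')/D_a(x)$ and invariant density $\nu_a=D_a/Z_a$. Two consecutive stationary states have density $\pi_a(x,x')=\kappa_a(x-x')/Z_a$.

**H2** $\{X_k\}_{k\in\mathbb Z}$ is stationary with kernel $Q_{a_\star}$, where $0<a_\star<\infty$. The variables $\epsilon_k$ are i.i.d., independent of the chain, and have a known law.

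**H3** $s$ is an integer, $1\le p\le\infty$, and $s>1+m/p$.

We equip $W^{s,p}=W^{s,p}(K,\mathbb R^\ell)$ with the norm $\|f\|_{s,p}=\sum_{j\le s}\|\nabla^jf\|_p$, using Euclidean norms on tensors. This norm is invariant under isometries of $K$.

**Remark 2.1.** Stein's operator [13, Chapter VI], followed by a cutoff, extends functions from $K$ to $\mathbb R^m$. It is linear and bounded both in $L^p$ and in $W^{s,p}$. By H3, it maps bounded sets of $W^{s,p}$ to relatively compact sets of $C^1$. The Gagliardo–Nirenberg inequalities [11] show that, when $\|v\|_{s,p}$ is bounded, the extension of $v$ satisfies
$$\|v\|_\infty\le C\|v\|_p^{1-\frac m{sp}},\qquad\|\nabla v\|_p\le C\|v\|_p^{1-\frac1s},\qquad\|v\|_{C^1}\le C\|v\|_p^{1-\frac{1+m/p}s}.\tag{1}$$
We also use two consequences of H1: $\partial K$ has finite $(m-1)$-dimensional measure, and $|K\cap B(x,r)|\ge cr^m$ for $x\in K$ and $r\le1$.

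An *embedding* is the restriction to $K$ of a $C^1$ map that is injective on $K$ and has an injective differential there. For $M\ge1$, let
$$\mathcal F_M=\{f:\|f\|_{s,p}\le M\},\qquad\mathcal E_M=\{f\in\mathcal F_M:\ |f(x)-f(x')|\ge|x-x'|/M\text{ on }K^2\}.$$
Every embedding in $W^{s,p}$ belongs to some $\mathcal E_M$. Let $\mathcal I$ be the compact group of Euclidean isometries that map $K$ onto itself, and put
$$d_p(f,g)=\min_{\phi\in\mathcal I}\|f\circ\phi-g\|_{L^p(K)}.$$

Under the parameter $(f,a)$, let $\mu_{f,a}$ be the law of $(f(X_0),f(X_1))$ and $P_{f,a}$ the law of $(Y_0,Y_1)$. Fix $\xi_0\in(0,1]$ such that the characteristic function of $\epsilon_0$ has modulus at least $1/2$ on $[-\xi_0,\xi_0]^\ell$. Let $\eta(P,P')$ be the $L^2([-\xi_0,\xi_0]^{2\ell})$ distance between the characteristic functions of $P$ and $P'$. If $h$ denotes the Hellinger distance, then $\eta\le Ch$. Define the nondecreasing function
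$$\omega(0)=0,\qquad\omega(t)=\frac{\log\log(1/t)}{\log(1/t)}\quad(0<t\le e^{-e}),\qquad\omega(t)=e^{-1}\quad(t>e^{-e}).$$

We consider two estimators based on $Y_{0:2n-1}$. Let $\mathbb P_n$ be the empirical law of the pairs $(Y_{2k},Y_{2k+1})$. The estimator $(\tilde f_n,\tilde a_n)$ minimizes $\eta(P_{f,a},\mathbb P_n)$ over $\mathcal E_M\times[1/M,M]$, up to $1/n$. A measurable choice exists, because the search can be restricted to a countable $\eta$-dense subset.

The estimator $(\hat f_n,\hat a_n)$ of [4] is defined for Gaussian noise. With $p_{f,a}$ the density of $P_{f,a}$, it maximizes
$$\frac1n\sum_{k=0}^{n-1}\log p_{f,a}(Y_{2k},Y_{2k+1})-\lambda_n^2\|f\|_{W^{s,p}}^{v+1}$$
over $f\in W^{s,p}$ and $a\in[a_-,\infty]$. Here $v>2\ell$, $0<a_-\le a_\star$, and the penalty uses the usual Sobolev norm, which is equivalent to ours.

## 3 Main results

### 3.1 Stable identifiability

To treat competitors that are not assumed injective, we use the following property of the pair $(K,q)$.

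**(U)** If $g$ is an embedding, $f$ is $C^1$, $a\in(0,\infty)$, $b\in(0,\infty]$ and $\mu_{f,b}=\mu_{g,a}$, then $b=a$ and $f=g\circ\phi$ for some $\phi\in\mathcal I$.

**Theorem 3.1.** *Assume H1–3 and let $M\ge1$. There are constants $C,C'$ such that, for all $(g,a)\in\mathcal E_M\times[1/M,M]$ and all $(f,b)\in\mathcal E_M\times[1/M,\infty]$,*
$$d_p(f,g)+|b-a|\wedge1\le C\,\omega\big(\eta(P_{f,b},P_{g,a})\big)^s\le C'\,\omega\big(h(P_{f,b},P_{g,a})\big)^s.\tag{2}$$
*If (U) holds, then (2) holds for all $f\in\mathcal F_M$.*

The proof separates the noise from the geometry. Fix $R\ge1$ such that $|f|\le R$ on $K$ for all $f\in\mathcal F_M$, and set
$$\Delta(\mu,\mu')=\sum_{\alpha\in\mathbb N^{2\ell}}(2R)^{-|\alpha|}\Big|\int y^\alpha\,d(\mu-\mu')\Big|.$$

**Proposition 3.2.** *For parameters as in either case of Theorem 3.1, and for $k\ge1$,*
$$\Delta(\mu_{f,b},\mu_{g,a})\le e^{-k}\quad\Longrightarrow\quad d_p(f,g)+|b-a|\wedge1\le Ck^{-s}.$$

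**Lemma 3.3.** *There is $c>0$ such that, for $f,g\in\mathcal F_M$ and $\eta=\eta(P_{f,b},P_{g,a})$ small enough, $\Delta(\mu_{f,b},\mu_{g,a})\le e^{-c/\omega(\eta)}$.*

These are proved in Section 4.2 and Appendix B.

*Proof of Theorem 3.1.* For small $\eta>0$, apply Proposition 3.2 with $k=c/\omega(\eta)$. For $\eta=0$, let $k\to\infty$. When $\eta$ is bounded below, it suffices that the left side of (2) is bounded. The second inequality follows from $\omega(Ch)\le C'\omega(h)$. ∎

Property (U) is the identifiability statement of [4, Theorem 3.1] and [5, Corollary 4.4], where it is asserted for simply connected $K$. The covering argument of [4] does not discuss boundary points of $K$. We therefore do not rely on it, and prove what we need in Section 4.1.

**Lemma 3.4.** *Assume H1.*

*(i) The implication in (U) always holds when $f$ is injective.*

*(ii) Property (U) holds if $K$ is homeomorphic to a convex subset of $\mathbb R^m$ and $\kappa_1$ is strictly positive definite.*

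Part (ii) covers $q(r)=e^{-r^2/2}$ and $q(r)=e^{-r}$, the profiles used in [4] and [5].

### 3.2 Convergence rates

Write $\omega_n=\log\log n/\log n$.

**Theorem 3.5.** *Assume H1–3.*

*(i) For $n$ large,*
$$\sup_{(f_\star,a_\star)\in\mathcal E_M\times[1/M,M]}\mathbb E\big[d_p(\tilde f_n,f_\star)+|\tilde a_n-a_\star|\big]\le C\omega_n^s.$$

*(ii) Assume in addition that the noise is $\mathcal N(0,\sigma^2I_\ell)$ with $\sigma>0$, that $p<\infty$, that $K$ is homeomorphic to a convex set, and that (U) holds. Let $f_\star\in W^{s,p}$ be an embedding. If $\lambda_n^2\sqrt n\to\infty$ and $\lambda_n=O(n^{-\gamma})$ for some $\gamma>0$, then*
$$d_p(\hat f_n,f_\star)+|\hat a_n-a_\star|=O_{\mathbb P}(\omega_n^s),\qquad\min_{\phi\in\mathcal I}\|\hat f_n\circ\phi-f_\star\|_{C^1}=O_{\mathbb P}(\omega_n^{s-1-m/p}).$$

*Proof.* (i) The densities $q_a$, $a\in[1/M,M]$, are uniformly bounded below. By Doeblin's condition, covariances of bounded functions of the observed pairs decay geometrically. Hence $\mathbb E\,\eta(\mathbb P_n,P_{f_\star,a_\star})^2\le C/n$. Outside an event of probability $Cn^{-1/2}$, the triangle inequality gives
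$$\eta(P_{\tilde f_n,\tilde a_n},P_{f_\star,a_\star})\le3n^{-1/4},$$
and Theorem 3.1 applies. On the exceptional event the loss is bounded.

(ii) Under these assumptions, [4, Theorem 3.5] (see also [5, Theorem 3.1]) states that
$$h^2(P_{\hat f_n,\hat a_n},P_{f_\star,a_\star})=O_{\mathbb P}(\lambda_n^2),\qquad\|\hat f_n\|_{s,p}=O_{\mathbb P}(1).$$
For $M$ large, $\hat f_n$ therefore lies in $\mathcal F_M$ with probability as close to one as desired. Apply Theorem 3.1, then the last inequality in (1). ∎

### 3.3 Lower bounds

**Theorem 3.6.** *Assume H1–3, with noise $\mathcal N(0,\sigma^2I_\ell)$, $\sigma>0$, and a known scale $a$. Let $f_0$ be a polynomial embedding and let $\mathcal B$ be a ball of $W^{s,p}$ of positive radius centred at $f_0$. Put*
$$\mathcal R_n=\inf_{\check f}\sup_{f\in\mathcal B}\mathbb E_f\,d_1(\check f,f),$$
*where the infimum is over all estimators based on $Y_{0:2n-1}$.*

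*(i) If $q(r)=\Theta(r^2)$ with $\Theta$ entire of finite order, then $\mathcal R_n\ge c\,\omega_n^s$ for $n$ large. Moreover, $\mathcal B$ contains pairs $f_\pm$ for which $h=h(P_{f_+,a},P_{f_-,a})$ is positive and arbitrarily small, and $d_1(f_+,f_-)\ge c\,\omega(h)^s$.*

*(ii) If $q$ extends holomorphically to a neighbourhood of $[0,\infty)$, then $\mathcal R_n\ge c(\log n)^{-s}$ for $n$ large.*

For $M$ large, $\mathcal E_M$ contains a small ball around $x\mapsto(x,0)$, and $d_1\le Cd_p$. In case (i), which includes Gaussian steps, the Hellinger modulus in (2) is therefore sharp and the minimax rate on $\mathcal E_M$ is exactly $\omega_n^s$. Case (ii) includes $q(r)=e^{-r}$.

**Remark 3.7.** The constant in Theorem 3.1 comes from compactness and is not explicit. We do not claim that the rates for $a_\star$ or in $C^1$ are optimal. In case (ii) a factor $(\log\log n)^s$ separates the two bounds, and we prove no lower bound for non-analytic profiles.

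## 4 Proofs

### 4.1 Proof of Lemma 3.4

The density $\pi_a$ is not a product, since $\pi_a(x,x')^2\ne\pi_a(x,x)\pi_a(x',x')$ for $x\ne x'$. As $g$ is injective, this excludes $b=\infty$. Comparing supports gives $f(K)=g(K)$. Thus $\phi=g^{-1}\circ f$ is a continuous surjection of $K$, and $\phi\times\phi$ maps $\pi_b$ to $\pi_a$.

(i) It suffices here that $\phi$ be injective on a set of full measure. Put $J=\nu_b/(\nu_a\circ\phi)$. Then $\phi$ maps $J\,dx$ to Lebesgue measure on $K$. By injectivity and continuity,
$$\pi_b(x,x')=J(x)J(x')\,\pi_a(\phi(x),\phi(x'))\quad\text{on }K^2.$$
Taking $x=x'$ shows that $J^2=Z_a/Z_b$. Since $\int_KJ=|K|$, we get $J=1$ and $Z_a=Z_b$. Strict monotonicity of $q$ then gives $|\phi(x)-\phi(x')|=(a/b)|x-x'|$. Comparing diameters yields $a=b$, so $\phi\in\mathcal I$.

(ii) By Lemma A.1, $\phi$ extends to a $C^1$ map of $\mathbb R^m$. It maps $\nu_b$ to $\nu_a$, so $|A|\le C|\phi(A)|$ for every ball $A\subset K$. Hence $|\det\nabla\phi|\ge1/C$ on $K$. Thus $\phi$ is a local diffeomorphism near $K$, and its fibres in $K$ have bounded cardinality.

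Let $\mathcal Z=\partial K\cup\phi(\partial K)$, a closed null set. For $z\in K\setminus\mathcal Z$, put
$$\lambda_z=\sum_{x\in K,\ \phi(x)=z}|\det\nabla\phi(x)|^{-1}\delta_x .$$
This measure depends continuously on $z\in K\setminus\mathcal Z$. The area formula gives
$$\pi_a(z,z')=\iint\pi_b\,d\lambda_z\,d\lambda_{z'},\qquad z,z'\in K\setminus\mathcal Z.\tag{3}$$

Suppose that $x\in\partial K$ and that $z=\phi(x)$ is interior. Choose $x_j^+\in K$ and $x_j^-\notin K$ tending to $x$, with $\phi(x_j^\pm)\in K\setminus\mathcal Z$. Along a subsequence, $\lambda_{\phi(x_j^\pm)}$ converges to a measure $\lambda^\pm$ carried by the finite fibre of $z$. Local injectivity gives $\lambda^+\{x\}>0=\lambda^-\{x\}$. By (3), the four integrals of $\pi_b$ against $\lambda^\pm\otimes\lambda^\pm$ all equal $\pi_a(z,z)$. Therefore
$$\iint\pi_b\,d(\lambda^+-\lambda^-)^{\otimes2}=0,$$
which contradicts strict positive definiteness.

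So $\phi(\partial K)\subset\partial K$, and $\phi$ is a proper local diffeomorphism of the interior of $K$ to itself, hence a covering. By invariance of domain, this interior is homeomorphic to an open convex set. The covering is therefore injective, and the argument of (i) applies. ∎

### 4.2 Proof of Proposition 3.2

Suppose that the proposition fails. There are then parameters $(f_n,b_n)$, $(g_n,a_n)$ and numbers $k_n\ge1$ such that
$$\Delta(\mu_{f_n,b_n},\mu_{g_n,a_n})\le e^{-k_n},\qquad\varepsilon_n:=d_p(f_n,g_n)+|b_n-a_n|\wedge1>nk_n^{-s}.$$
In particular $k_n\to\infty$. Composing $f_n$ with an isometry, we may assume that $d_p(f_n,g_n)=\|f_n-g_n\|_p$.

Extend these functions as in Remark 2.1. Along a subsequence, $f_n\to f$ and $g_n\to g$ in $C^1$, $a_n\to a$ and $b_n\to b$. The map $g$ is an embedding. The measures $\mu_{f,b}$ and $\mu_{g,a}$ have compact support and the same moments, so they are equal. Lemma 3.4(i), or (U), gives $b=a$ and $d_p(f,g)=0$. Hence $\varepsilon_n\to0$ and $f=g$.

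Put
$$w_n=(f_n-g_n)/\varepsilon_n,\qquad\beta_n=(b_n-a_n)/\varepsilon_n .$$
For $n$ large,
$$\|w_n\|_{L^p(K)}+|\beta_n|=1.\tag{4}$$
Along a further subsequence, $\beta_n\to\beta$ and $w_n\,dx$ converges weakly to a vector measure $\mathsf w$ on $K$. We shall show that $\beta=0$, that $\mathsf w$ comes from an infinitesimal isometry, and that the convergence is strong enough to contradict (4).

**The working scale.** Both $1/k_n$ and $\varepsilon_n^{1-m/(sp)}$ are $o(\varepsilon_n^{1/s})$, the second by H3. Choose $\delta_n$ with
$$\max\big(k_n^{-1},\varepsilon_n^{1-m/(sp)}\big)=o(\delta_n),\qquad\delta_n=o(\varepsilon_n^{1/s}).$$
By (1),
$$\|f_n-g_n\|_\infty=o(\delta_n),\qquad\delta_n\|\nabla w_n\|_{L^p(\mathbb R^m)}\to0.\tag{5}$$

Call an entire function $T$ on $\mathbb C^{2\ell}$ *admissible* if $|T|\le e^{C/\delta_n}$ on the polydisc of radius $2R$, with $C$ independent of $n$. Cauchy's estimates give, uniformly over such functions,
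$$\Big|\int T\,d(\mu_{f_n,b_n}-\mu_{g_n,a_n})\Big|\le e^{C/\delta_n-k_n}=o(\varepsilon_n\delta_n^m).\tag{6}$$

Let $\theta_n(z)=\delta_n^{-m}(1+|z|/\delta_n)^{-m-2}$. A Markov kernel $S_n$ on $K$ is a *local average* if its density satisfies $S_n(x_0,x)\le C\theta_n(x-x_0)$. Local averages are uniformly bounded on $L^p$. For $V$ and $\mathbf b$ continuous on $K$, they satisfy
$$\|S_nF_n-F_n\|_{L^p(K)}\to0,\qquad F_n=V-\mathbf b\cdot w_n.\tag{7}$$
This follows from Minkowski's inequality, uniform continuity, the bound $\|w_n(\cdot+z)-w_n\|_p\le|z|\,\|\nabla w_n\|_p$, and (5).

Finally, fix an even Schwartz probability density $\Lambda$ on $\mathbb R^\ell$ with $\Lambda(0)>0$ and compactly supported Fourier transform. By the Paley–Wiener theorem it is entire, and $|\Lambda(\zeta)|\le C_j(1+|\zeta|)^{-j}e^{C|\operatorname{Im}\zeta|}$ for every $j$.

**Lemma 4.1.** *Let $B$ be a real polynomial on $\mathbb R^\ell$, and let $H\in C^1_c(\mathbb R^\ell)$ satisfy $H\circ g=Q_a(B\circ g)$ on $K$. Then $\nabla H(g)\cdot w_n$ converges in $L^p(K)$ to a continuous function $V_B$. If $B=0$, then $V_B=0$.*

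*Proof.* Put $U=Q_a(B\circ g)$, $U_n=Q_{a_n}(B\circ g_n)$ and $U'_n=Q_{b_n}(B\circ f_n)$. By Lemma A.2, $U_n\to U$ in $C^1$ on compact sets. By the same lemma and the continuity of the transition density, $(U'_n-U_n)/\varepsilon_n$ converges uniformly on $K$ to
$$V_B(x)=\beta\,\partial_aQ_a(B\circ g)(x)+\int_Kq_a(x,x')\,\nabla B(g(x'))\cdot\mathsf w(dx').$$

We first approximate $H$. On $K$,
$$\zeta_n:=U_n-H\circ g_n=(U_n-U)-(H\circ g_n-H\circ g),$$
so the supremum norm and the Lipschitz constant of $\zeta_n$ tend to zero. Since $g_n^{-1}$ is $M$-Lipschitz, McShane's theorem extends $\zeta_n\circ g_n^{-1}$ to a function $\tilde\zeta_n$ on $\mathbb R^\ell$ with the same two properties. Let $H_n$ be the convolution of $H+\tilde\zeta_n$ with $\delta_n^{-\ell}\Lambda(\cdot/\delta_n)$. Because $\Lambda$ is even and $\nabla H$ is uniformly continuous,
$$\|\nabla H_n-\nabla H\|_\infty\to0,\qquad r_n:=U_n-H_n\circ g_n=o(\delta_n)\quad\text{uniformly on }K.\tag{8}$$

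For $x_0\in K$, let $A(y)=\Lambda((y-g_n(x_0))/\delta_n)$. By (5) and the lower Lipschitz bound on $g_n$, every $y$ in the segment $[g_n(x),f_n(x)]$ satisfies
$$|A(y)|+\delta_n|\nabla A(y)|\le C\delta_n^m\theta_n(x-x_0).\tag{9}$$
Also $\int_KA(f_n)\nu_{b_n}\ge c\delta_n^m$, by (5) and Remark 2.1. Normalizing $A(f_n(x))\nu_{b_n}(x)$ therefore defines a local average $S_n(x_0,x)$.

The function
$$T(y,y')=A(y)\,\big(B(y')-H_n(y)\big)$$
is admissible. Put
$$W_n=\varepsilon_n^{-1}\big[U'_n-U_n-H_n(f_n)+H_n(g_n)\big],$$
so that $U_n'-H_n(f_n)=r_n+\varepsilon_nW_n$. Conditioning on $X_0$ in (6) gives
$$\varepsilon_n\int_KA(f_n)W_n\nu_{b_n}=-\int_K\big[A(f_n)\nu_{b_n}-A(g_n)\nu_{a_n}\big]r_n+o(\varepsilon_n\delta_n^m).$$
By (9) and Lemma A.2, the bracket is at most $C\varepsilon_n\delta_n^m\theta_n(x-x_0)(1+|w_n(x)|/\delta_n)$ in absolute value. The factor $1/\delta_n$ is absorbed by $r_n=o(\delta_n)$. Hence, uniformly in $x_0$,
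$$|S_nW_n(x_0)|\le o(1)\,\big(1+(\theta_n*|w_n|)(x_0)\big),$$
and $\|S_nW_n\|_p\to0$. By (8), $W_n=V_B-\nabla H(g)\cdot w_n+o(1)$ in $L^p$. The result follows from (7). ∎

**Lemma 4.2.** *There is a bounded vector field $u$ on $K$, continuous in the interior, such that $\mathsf w=\nabla g\,u\,dx$. If $m\ge2$, then $w_n\to\nabla g\,u$ in $L^p(K)$. If $m=1$, then $\|w_n\|_{L^p(K)}\le C|\beta_n|+o(1)$.*

*Proof.* Take $B=0$ in Lemma 4.1. By Lemma A.1(ii), the corresponding vectors $\nabla H(g)$ provide local frames of the space orthogonal to the range of $\nabla g$. So the normal component of $w_n$ tends to zero in $L^p(K)$.

Let $K'=K$ if $m\ge2$, and let $K'$ be the interior of $K$ if $m=1$. We claim that, for $x\in K'$, the vectors $\nabla H(g(x))$ allowed in Lemma 4.1 span $\mathbb R^\ell$.

A vector orthogonal to all of them is tangent, so it equals $\nabla g(x)\xi$ for some $\xi\in\mathbb R^m$. By Lemma A.1(i), every $B$ has an associated $H$. Hence $\xi\cdot\nabla Q_aG(x)=0$ for all $G=B\circ g$. By Stone–Weierstrass and Lemma A.2, this extends to all $G\in C(K)$. With $c_1=\xi\cdot\nabla\log D_a(x)$, formula (15) then gives
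$$-(\xi\cdot e)\,de\,\tau_a(dr)=c_1\,q(r/a)\,de\,dr$$
on the set of $(r,e)$ such that $r>0$ and $x+re$ is interior to $K$. Here $\tau_a$ is the Stieltjes measure of $r\mapsto q(r/a)$.

This set contains a product $I\times\Omega$, where $I$ is an open interval and $\Omega$ is a nonempty open subset of the sphere. When $m=1$ we can take $\Omega=\{-1,1\}$. Since $\tau_a(I)\ne0$, the function $e\mapsto\xi\cdot e$ is constant on $\Omega$. So $\xi=0$, which proves the claim.

Near any point of $K'$, we can now choose $\ell$ independent gradients and invert the matrix they form. By Lemma 4.1, $w_n$ converges in $L^p$, locally on $K'$, to a continuous tangent field $\nabla g\,u$. If $m\ge2$, compactness of $K$ finishes the proof.

Let $m=1$. It remains to control the endpoints. By Lemma A.1(i) and polynomial approximation in $C^1$, there is a real polynomial $\rho$ such that, for $n$ large,
$$\rho(g_n(x))-\rho(g_n(x'))\ge(x-x')/2\qquad(x>x'\text{ in }K).$$
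Let $\Lambda_1$ be the one-dimensional version of $\Lambda$ and $\bar\Lambda$ its distribution function. The function
$$A(y)=\bar\Lambda\big((\rho(y)-\rho(g_n(x_0)))/\delta_n\big)$$
is admissible, and it takes values in $[0,1]$ on $\mathbb R^\ell$. By (6) and Lemma A.2,
$$\Big|\int_K[A(f_n)-A(g_n)]\nu_{b_n}\Big|\le\varepsilon_n\big(C|\beta_n|+o(1)\big).$$
The integral on the left is the integral of $\rho(f_n)-\rho(g_n)$ against the kernel
$$\frac{\nu_{b_n}(x)}{\delta_n}\int_0^1\Lambda_1\Big(\frac{t\rho(f_n(x))+(1-t)\rho(g_n(x))-\rho(g_n(x_0))}{\delta_n}\Big)dt .$$
By (5), this nonnegative kernel is at most $C\theta_n(x-x_0)$ and has mass bounded below. After normalization it is a local average. So (7) gives
$$|\nabla\rho(g)\cdot w_n|\le C|\beta_n|+z_n,\qquad\|z_n\|_p\to0.$$
Since $\nabla\rho(g)\cdot g'\ge1/2$ and the normal component tends to zero, a bound of the same form holds for $|w_n|$. This proves the stated inequality. It also shows that $\mathsf w$ has a bounded density, so $u$ is bounded and $\mathsf w$ does not charge $\partial K$. ∎

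**Lemma 4.3.** *We have $\beta=0$. The field $u$ is affine with skew-symmetric linear part, and its flow $\phi_t$ belongs to $\mathcal I$.*

*Proof.* Apply (6) to $T(y,y')=B(y)B'(y')$, with $B,B'$ polynomials. Divide by $\varepsilon_n$ and pass to the limit using Lemmas 4.2 and A.2. With $F=B\circ g$, $G=B'\circ g$ and $c_2=\beta\,\partial_a\log Z_a$, we obtain
$$\int_K(u\cdot\nabla F)\,\Pi_aG+\int_K(u\cdot\nabla G)\,\Pi_aF+\beta\int_KF\,\partial_a\Pi_aG=c_2\int_KF\,\Pi_aG.\tag{10}$$
By Lemma A.1(i) and approximation in $C^1$, this holds for all $F,G\in C^1(\mathbb R^m)$.

Take $G=1$ and replace $F$ by $F/D_a$. This gives
$$\int_Ku\cdot\nabla F=-\int_K\vartheta F,\qquad\vartheta=\frac{\beta\,\partial_aD_a-u\cdot\nabla D_a}{D_a}-c_2.\tag{11}$$
The function $\vartheta$ is bounded, and continuous in the interior.

Let $\Gamma$ be the restriction to $K^2$ of the image of $dx\,r^{m-1}de\,\tau_a(dr)$ under $(x,r,e)\mapsto(x,x+re)$. This finite signed measure is symmetric. Apply (11) to $F\,\Pi_aG$ and to $G\,\Pi_aF$, substitute in (10), and use (15). Writing $\tilde u(x)=u(x)+\beta x/a$, we get the following identity between measures on $K^2$:
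$$\big(\tilde u(x)-\tilde u(x')\big)\cdot\frac{x'-x}{|x'-x|}\;\Gamma(dx,dx')=\big(c_2+\vartheta(x)+\vartheta(x')\big)\,\kappa_a(x-x')\,dx\,dx'.\tag{12}$$

Integrate (12) against $\chi(x)\mathbf 1\{|x-x'|\le t\}$, where $\chi$ is $C^1$ with compact support in the interior and $t\to0$. Since $\tilde u$ is bounded,
$$\int\chi(x)\big(\tilde u(x)-\tilde u(x+re)\big)dx=\int\big(\chi(x)-\chi(x-re)\big)\tilde u(x)\,dx=O(r).$$
The left side of (12) therefore contributes $O(t^m|q(t/a)-q(0)|)=o(t^m)$. The right side contributes
$$t^m\Big(|B(0,1)|\,q(0)\int\chi\,(c_2+2\vartheta)+o(1)\Big).$$
Hence $c_2+2\vartheta=0$ in the interior, and the right side of (12) vanishes.

Since $q$ is strictly monotone, $|\Gamma|$ charges every nonempty open subset of the interior of $K^2$. By continuity,
$$(\tilde u(x)-\tilde u(x'))\cdot(x-x')=0$$
for all interior $x,x'$. Take for $x'$ affinely independent interior points $x_0,\dots,x_m$ and subtract the resulting equations. This shows that each $\tilde u(x)\cdot(x_i-x_0)$ is affine in $x$. So $\tilde u$ is affine, and its linear part is skew-symmetric.

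Now (11) gives $\vartheta=\operatorname{div}u=-m\beta/a$. Taking $F=1$ in (11) shows that $\beta=0$ and $\vartheta=0$. The flow $\phi_t$ of $u$ consists of rigid motions, and by (11),
$$\frac d{dt}\int_KF\circ\phi_t=\int_Ku\cdot\nabla(F\circ\phi_t)=0 .$$
So $\phi_t$ preserves the Lebesgue measure on $K$, and hence its support $K$. ∎

*End of the proof of Proposition 3.2.* If $m=1$, Lemmas 4.2 and 4.3 contradict (4). If $m\ge2$, the convergence of $g_n$ in $C^1$ gives $(g_n\circ\phi_{\varepsilon_n}-g_n)/\varepsilon_n\to\nabla g\,u$ uniformly on $K$. By Lemma 4.2,
$$d_p(f_n,g_n)\le\|f_n-g_n\circ\phi_{\varepsilon_n}\|_p=o(\varepsilon_n).$$
Also $|b_n-a_n|=o(\varepsilon_n)$, since $\beta=0$. This contradicts the definition of $\varepsilon_n$. ∎

### 4.3 Proof of Theorem 3.6

After a translation and a dilation of $K$ and $a$, we may assume that the cube $[-1,1]^m$ is interior to $K$. Write $x=(t,x^\perp)$, and drop the index $a$ from $\kappa_a$ and $D_a$. Let $\varphi$ be the noise density and $\mathbf e$ a unit vector of $\mathbb R^\ell$. Fix a nonzero, nonnegative $\chi\in C_c^\infty((-1,1)^{m-1})$, with $\chi=1$ if $m=1$.

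For each large integer $N$ we construct $f_\pm=f_0+v_\pm\mathbf e$, with $v_\pm$ vanishing outside the cube. We also construct functions $\sigma_N$, bounded by one and tending weakly to zero, such that
$$\|\nabla^jv_\pm\|_\infty\le Cc_0N^{j-s}\quad(j\le s),\qquad\int(v_+-v_-)\sigma_N\ge cN^{-s}.\tag{13}$$
The constant $c_0$ is taken small, so that $f_\pm\in\mathcal B$.

These properties imply $d_1(f_+,f_-)\ge cN^{-s}/2$ for $N$ large. Indeed, let $\phi$ be an optimal isometry. Then $\|f_0\circ\phi-f_0\|_1\le CN^{-s}$. Since $f_0$ is bi-Lipschitz and $\phi$ is affine, $|\phi(x)-x|\le CN^{-s}$ on $K$. Thus $v_+\circ\phi-v_+=o(N^{-s})$ uniformly. Moreover, $N^s(f_0\circ\phi-f_0)$ stays bounded in a finite-dimensional space of polynomials, so its integral against $\sigma_N$ tends to zero. Testing $f_+\circ\phi-f_-$ against $\sigma_N\mathbf e$ proves the claim.

By Le Cam's two-point bound [15, Chapter 2], we get $\mathcal R_n\ge c'N^{-s}$ as soon as the two laws of $Y_{0:2n-1}$ are at total variation distance tending to zero.

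**Proof of (i).** Let $T_N$ be the Chebyshev polynomial and put $z_1=1/(2\max_KD)$. Choose $\zeta\in C_c^\infty((-z_1,z_1))$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$. On the cube, define
$$v_\pm(x)=c_0N^{-s}(1-t^2)^s\chi(x^\perp)\,\zeta\Big(\frac{T_N(t)}{D(x)}\Big)\mathbf 1\{\pm T_N'(t)>0\},\qquad\sigma_N=\operatorname{sgn}T_N'(t).$$
On the support of $v_\pm$ we have $|T_N|\le1/2$. This support avoids $t=\pm1$ and the critical points of $T_N$, so $v_\pm$ is smooth.

The formula $T_N(t)=\cos(N\arccos t)$ gives $|T_N^{(j)}(t)|\le C_jN^j(1-t^2)^{-j}$, which proves the first part of (13). It also shows that $\sigma_N\to0$ weakly, and that $\zeta(T_N/D)=1$ on a fixed positive proportion of $|t|\le1/2$. This proves the second part.

Fix $x',x''\in K$, $x^\perp\in[-1,1]^{m-1}$ and $y\in\mathbb R^\ell$. Put
$$\Psi(t,z)=\kappa(x-x')\kappa(x-x'')\Big[\varphi\big(y-f_0(x)-c_0N^{-s}(1-t^2)^s\chi(x^\perp)\zeta(z)\mathbf e\big)-\varphi\big(y-f_0(x)\big)\Big].$$
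Both $\Psi$ and $D$ are entire in $t$. For $w\in\mathbb C^\ell$,
$$\int|\varphi(y-w)|\,dy=e^{|\operatorname{Im}w|^2/2\sigma^2}.$$
Since $\Theta$ has finite order and $f_0$ is a polynomial, there is $\gamma\ge1$ with the following property. On the circle $|t|=\varrho:=N^{1/\gamma}$, both $|D|$ and $\int|\Psi|\,dy$ are at most $e^{CN}$, uniformly in the other variables. On the same circle, $|T_N|\ge2^{N-1}(\varrho-1)^N\ge\varrho^N$ for $N$ large.

Let $|z|<z_1$ be real. By Rouché's theorem, $T_N-zD$ has exactly $N$ zeros inside the circle. It changes sign on each of the $N$ intervals of $[-1,1]$ where $T_N$ is monotone. Its zeros $t_1(z),\dots,t_N(z)$ are therefore real and simple, one in each interval, and $T_N'-z\,\partial_tD$ has the sign of $T_N'$ at each of them. Changing variables to $z=T_N/D$ on each interval and applying the residue theorem gives
$$
\begin{aligned}
\int_{-1}^1\Psi\Big(t,\frac{T_N}D\Big)\operatorname{sgn}T_N'\,\frac{dt}D
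&=\int_{-z_1}^{z_1}\sum_{j=1}^N\frac{\Psi(t_j(z),z)}{(T_N'-z\,\partial_tD)(t_j(z))}\,dz\\
&=\frac1{2\pi i}\int_{-z_1}^{z_1}\oint_{|t|=\varrho}\frac{\Psi(t,z)}{T_N(t)-zD(t,x^\perp)}\,dt\,dz .
\end{aligned}
$$
Take absolute values and integrate in $x^\perp$ and $y$. We obtain, uniformly in $x',x''$,
$$\int\Big|\int_K\frac{\kappa(x-x')\kappa(x-x'')}{D(x)}\big[\varphi(y-f_+(x))-\varphi(y-f_-(x))\big]dx\Big|\,dy\le e^{CN}N^{-N/\gamma}.\tag{14}$$

Given all the other states, $X_i$ has density proportional to $\kappa(x-X_{i-1})\kappa(x-X_{i+1})/D(x)$, with a normalizing constant bounded below. Replace $f_+$ by $f_-$ at one time index after another. By (14), each replacement changes the law of the observations by at most $e^{CN}N^{-N/\gamma}$ in total variation, after increasing $C$. The total change is at most $2n\,e^{CN}N^{-N/\gamma}$. It tends to zero for $N=\lceil2\gamma\log n/\log\log n\rceil$, which proves the bound on $\mathcal R_n$.

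For a single pair of observations, the same argument gives $h^2\le e^{-cN\log N}$, hence $\omega(h)\le C/N$. Thus $d_1(f_+,f_-)\ge c\,\omega(h)^s$. Finally $h>0$, by Theorem 3.1.

**Proof of (ii).** On the cube, define
$$f^\theta(x)=f_0(x)+c_0N^{-s}(1-t^2)^{s+1}\chi(x^\perp)\cos(N\operatorname{artanh}t-\theta)\,\mathbf e,$$
and set $f^\theta=f_0$ elsewhere. Take $f_+=f^0$, $f_-=f^\pi$ and $\sigma_N=\cos(N\operatorname{artanh}t)$ on the cube. Then (13) follows from differentiation and the Riemann–Lebesgue lemma.

Choose $\chi_1\in C_c^\infty((-1,1)^{m-1})$ equal to one on the support of $\chi$, with $\chi_1=1$ if $m=1$. For small complex $z$, let $\Phi_z$ be the identity outside the cube, and inside it put
$$\Phi_z(x)=(t_z,x^\perp),\qquad t_z=\frac{t+\tanh(z\chi_1(x^\perp))}{1+t\tanh(z\chi_1(x^\perp))}.$$
For real $z$, this is a bi-Lipschitz bijection of $K$. It adds $z$ to $\operatorname{artanh}t$ wherever $\chi\ne0$. For complex $z$, the map $\Phi_z-\mathrm{id}$ is $C|z|$-Lipschitz, so
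$$\sum_i(\Phi_z(x)-\Phi_z(x'))_i^2=|x-x'|^2(1+O(|z|)).$$

It follows that $\kappa(\Phi_z(x)-\Phi_z(x'))$ extends from real $z$ to a holomorphic function on a fixed disc $|z|<z_0$, bounded uniformly in $x,x'$. The same holds for the Jacobian $J_z$ of $\Phi_z$, and therefore for
$$D(\Phi_z(x))=\int_K\kappa(\Phi_z(x)-\Phi_z(x'))J_z(x')\,dx'.$$
After decreasing $z_0$, this last function is bounded away from zero. Finally, $f^{Nz}(\Phi_z(x))$ extends holomorphically with a bound independent of $N$, because its cosine factor no longer depends on $z$.

Let $p_L^\theta$ be the density of $Y_{0:L}$ under $f^\theta$, and let $F$ be measurable with $|F|\le1$. Substitute $\Phi_z(x_i)$ for each hidden state. This shows that $z\mapsto\int F\,p_L^{Nz}$ extends holomorphically to the disc, where it is bounded by $C^{L+1}$. This function has period $2\pi/N$. Shifting the contour to $\operatorname{Im}z=\pm z_0/2$ bounds its $j$th Fourier coefficient by $C^{L+1}e^{-|j|Nz_0/2}$. Hence
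$$\|p_L^0-p_L^\pi\|_1\le C^{L+2}e^{-Nz_0/2}.$$

Put $\lambda=1-\inf q_a/\sup q_a<1$. Conditionally on the observations, the hidden chain is Markov, and each of its forward kernels contracts total variation by the factor $\lambda$ [2, Section 4.3]. So the conditional density of $Y_i$ given the whole past is within $2\lambda^L$, in $L^1$, of its conditional density given the last $L$ observations. Also
$$\mathbb E_{f^0}\big\|p_L^0(\cdot\mid Y_{0:L-1})-p_L^\pi(\cdot\mid Y_{0:L-1})\big\|_1\le2\|p_L^0-p_L^\pi\|_1 .$$
Telescoping over the successive conditional densities, the $L^1$ distance between the two laws of $Y_{0:2n-1}$ is at most
$$2n\big(4\lambda^L+2C^{L+2}e^{-Nz_0/2}\big).$$
This tends to zero for $L=\lceil C_1\log n\rceil$ and $N=\lceil C_2\log n\rceil$, with first $C_1$ and then $C_2$ large. ∎

## Appendix A

**Lemma A.1.** *Let $g$ be an embedding of $K$.*

*(i) For every $U\in C^1(\mathbb R^m)$, there is $H\in C_c^1(\mathbb R^\ell)$ with $H\circ g=U$ on $K$.*

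*(ii) If $x\in K$ and $\mathbf n$ is orthogonal to the range of $\nabla g(x)$, there is $H\in C_c^1(\mathbb R^\ell)$ with $H\circ g=0$ on $K$ and $\nabla H(g(x))=\mathbf n$.*

*Proof.* Let $E$ be the orthogonal complement of the range of $\nabla g(x)$. By the inverse function theorem, the map $(x',y)\mapsto g(x')+y$ on $\mathbb R^m\times E$ defines $C^1$ coordinates on a neighbourhood $O$ of $g(x)$. Since $g$ is injective on the compact set $K$, we may shrink $O$ so that each point $g(x')\in O$ with $x'\in K$ has coordinates $(x',0)$. The functions $U(x')$ and $\mathbf n\cdot y$ solve the two problems on $O$. A partition of unity gives (i), and a cutoff gives (ii). ∎

**Lemma A.2.** *Let $\tau_a$ be the Stieltjes measure of $r\mapsto q(r/a)$, and let $de$ be the surface measure on the unit sphere. For $G\in C(K)$, the function $(x,a)\mapsto\Pi_aG(x)$ is $C^1$ on $\mathbb R^m\times(0,\infty)$. For $\xi\in\mathbb R^m$ and $\beta\in\mathbb R$,*
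$$(\xi\cdot\nabla+\beta\,\partial_a)\Pi_aG(x)=-\iint\Big(\xi\cdot e+\frac{\beta r}a\Big)(G\mathbf 1_K)(x+re)\,r^{m-1}\,de\,\tau_a(dr).\tag{15}$$
*In particular, on compact sets, the $C^1$ norms of $\Pi_aG$ and $Q_aG$ in $(x,a)$ are at most $C\|G\|_\infty$.*

*Proof.* For smooth $q$, differentiate under the integral sign and use polar coordinates.

In general, $\tau_a$ has no atom. Only countably many spheres centred at $x$ meet $\partial K$ in a set of positive $(m-1)$-dimensional measure. The integrand in (15) is therefore continuous almost everywhere for $de\,|\tau_a|(dr)$.

Approximate $q$ locally uniformly by smooth monotone functions. Their Stieltjes measures converge weakly on compact intervals, so the right sides of (15) converge pointwise and locally boundedly. Thus (15) holds in the sense of distributions. After the substitution $r=at$, dominated convergence shows that its right side is continuous in $(x,a)$. ∎

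## Appendix B

*Proof of Lemma 3.3.* We may assume $\eta>0$, since the case $\eta=0$ follows by letting $k\to\infty$ below. Let $\psi$ be the Fourier transform of $\mu_{f,b}-\mu_{g,a}$, and let $m_\alpha$ be the moments of this signed measure. On the cube $[-\xi_0,\xi_0]^{2\ell}$ we have $\|\psi\|_2\le4\eta$. On that cube, $\psi$ differs from its Taylor polynomial of degree $2k-1$ by at most $2(2\ell R)^{2k}/(2k)!$.

Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree less than $2k$ are at most $C^k$ times its $L^2$ norm on the cube. Hence
$$|m_\alpha|\le k!\,C^k\Big(\eta+\frac1{(2k)!}\Big),\qquad|\alpha|\le k.$$
Take the largest $k$ such that $(2k)!\le1/\eta$. Then $|m_\alpha|\le2C^k/k!$ for $|\alpha|\le k$. For the other indices, $|m_\alpha|\le2R^{|\alpha|}$. Summing gives $\Delta\le Ce^{-k/2}$. By Stirling's formula, $k\ge c/\omega(\eta)$ for small $\eta$, and the lemma follows. ∎
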